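# Lower and Upper Bounds for Zeroth-Order Methods under Noisy Response

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider nonconvex optimization from noisy function values when agents respond to a copy of the decision corrupted by unobserved Gaussian noise. Hikima and Takeda use this response model in an experiment, but their $O(d^2\epsilon^{-5})$ sample bound does not exploit it. We assume that the observations have bounded variance and that the loss depends on the decision only through the response. No smoothness is assumed. Normalize both noise levels to one, let $\epsilon$ be small, and put $L=\log(1/\epsilon)$. We prove that in every dimension $d$, estimating one gradient with root-mean-square error $\epsilon$ takes $\Theta(\epsilon^{-2}\min\{d^2L,(dL)^{3/2}\})$ samples. Methods that probe only along coordinate axes need $\Theta(d^2L\epsilon^{-2})$. For an initial gap $\Delta\ge1$, an $\epsilon$-stationary point can be found with $\tilde O(\Delta d\epsilon^{-4})$ samples. When $1\le\Delta\le\epsilon^2\sqrt d$, the minimax complexity of this task is $\Theta(d\epsilon^{-4})$. In that range, solving the whole problem is cheaper than estimating a single gradient accurately.

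## 1. Introduction

This paper concerns the problem

$$\min_{x\in\mathbb R^d}\ F(x):=\mathbb E_{Z\sim\mathcal N(0,I)}\,\mathbb E_{\xi\sim D_0(x+\tau Z)}[f(\xi)],\tag{1}$$

where $D_0$ is unknown and may be discontinuous. After a decision $x$ is deployed, an agent perceives $x+\tau Z$ and reacts with $\xi$. The decision maker sees only the loss $f(\xi)$. This *noisy response* model was proposed for strategic classification by Jagadeesan et al. [2]. It is a case of optimization under decision-dependent distributions [3].

Hikima and Takeda [1] analyze zeroth-order methods for general decision-dependent noise. They average two-point differences over many directions until the gradient estimate has mean squared error $O(\epsilon^2)$, and then take a descent step. This costs $O(d^2\epsilon^{-6})$ samples for a Lipschitz gradient and $O(d^2\epsilon^{-5})$ for a Lipschitz Hessian. They leave lower bounds open. Their classification experiment uses noisy response, which they invoke only to show that $F$ is twice differentiable.

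Two questions follow: (i) how far can the estimators and sample bounds of [1] be improved under this model, and (ii) is an accurate gradient estimate the right thing to aim for?

We study both under a variance bound alone. Normalize $\tau$ and the variance bound to one, let $\epsilon$ be below an absolute constant, and put $L:=\log(1/\epsilon)$. Our findings are the following.

(a) **Gradient estimation.** For every $d$, the minimax number of samples for mean squared error $\epsilon^2$ is
$$\Theta\big(\epsilon^{-2}\min\{d^2L,\ (dL)^{3/2}\}\big)$$
(Theorems 3, 5 and 10).

(b) **Search directions.** With queries on the coordinate axes, the same task costs $\Theta(d^2L\epsilon^{-2})$ (Theorems 3 and 11). Coordinate directions are thus optimal for $d\lesssim L$. Beyond that, Gaussian directions are optimal and gain a factor of order $\sqrt{d/L}$.

(c) **Stationary points.** For an initial gap $\Delta\ge1$ and every $d$, $\tilde O(\Delta d\epsilon^{-4})$ samples give $\mathbb E\|\nabla F(\bar x)\|\le\epsilon$ (Theorem 7). If $1\le\Delta\le\epsilon^2\sqrt d$, the minimax complexity is $\Theta(d\epsilon^{-4})$, with no logarithm and no dependence on $\Delta$ (Theorems 8 and 14).

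The lower bounds allow adaptive randomized methods. Except in (b), the queries are unrestricted. In the range of (c), one accurate gradient costs more than the entire optimization, by a factor of order $\epsilon^2\sqrt d\,L^{3/2}$.

In (1), the loss has no direct dependence on $x$. Remark 1 extends the $\Theta(d\epsilon^{-4})$ result to certain losses that do. For stationarity with $d<\epsilon^{-4}$, we prove only upper bounds.

### 1.1 Notation

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|X\|_2=(\mathbb EX^2)^{1/2}$. The letter $Z$ denotes a standard Gaussian vector, and $F_\mu(x):=\mathbb EF(x+\mu Z)$. We set $r_+=\max\{r,0\}$ and $\operatorname{sgn}(0)=1$. The Chebyshev polynomials of the first and second kinds are $T_k$ and $U_k$. Constants in $O$, $\Omega$ and $\Theta$ are absolute unless stated otherwise, and $\tilde O$ hides powers of $L$.

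## 2. Related work

### 2.1 Zeroth-order methods with independent noise

Table 1 lists the closest upper bounds. The earlier ones were proved for larger classes. They apply to (1) by Lemma 1.

**Table 1.** Sample complexity for (1), in normalized units with $\Delta=1$. Earlier entries for gradient estimation come from balancing the cited bias and variance bounds.

| Task | Work | Samples |
|---|---|---|
| Gradient | Hikima and Takeda [1] | $O(d^2\epsilon^{-3})$ |
| Gradient | Yu et al. [7] | $O(d^{3/2}\epsilon^{-3})$ |
| Gradient | **This paper** | $\Theta(\epsilon^{-2}\min\{d^2L,(dL)^{3/2}\})$ |
| Stationarity | Hikima and Takeda [1] | $O(d^2\epsilon^{-5})$ |
| Stationarity | Liu et al. [4] | $O(d^2\epsilon^{-9/2})$ |
| Stationarity | Akhavan et al. [6], fixed order $\beta$ | $O_\beta(d^2\epsilon^{-4-2/(\beta-1)})$ |
| Stationarity | **This paper** | $\tilde O(d\epsilon^{-4})$; $\Theta(d\epsilon^{-4})$ if $d\ge\epsilon^{-4}$ |

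High-order kernel estimators go back to Polyak and Tsybakov [5]. The factor $d^{3/2}$ appears in [7, 8] for strongly convex objectives with Hilbert–Schmidt smoothness of a fixed order. We let the order grow with $L$ and determine the resulting logarithm exactly. Our hard functions must also be Gaussian convolutions, which rules out compactly supported bumps.

### 2.2 Other results and techniques

**Lower bounds.** Minimax gradient estimation on finite-smoothness classes is studied in [9, 10]. Xia and Yuan [11] prove an $\Omega(d\epsilon^{-4})$ stationarity bound for smooth objectives with reusable Lipschitz samples. Their instances are not required to have the form (1), so their bound and ours do not imply each other. Hiding a sign vector in a localized perturbation is a standard device [12].

**Upper bounds.** Adding noise and extrapolating back is the idea of SIMEX [13]. Steps decided by comparing function values along a random direction are analyzed in [14]. The role of the Hessian trace for such directions is known [15, 16]. We use these ideas together with classical Chebyshev interpolation.

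## 3. Assumptions

**Assumption 1.** A query at $x$ returns $Y=f(\xi)$, where $\xi\sim D_0(x+\tau Z)$. The randomness is fresh for each query, and $Z$ is not observed.

**Assumption 2.** At every $x$, $Y$ is square integrable and $\operatorname{Var}(Y)\le\sigma^2$.

**Assumption 3** (for optimization only). $F(0)-\inf F\le\Delta$.

By rescaling, we take $\tau=\sigma=1$. For general values, replace $\epsilon$ by $\tau\epsilon/\sigma$ and $\Delta$ by $\Delta/\sigma$ in every bound. Throughout, $\epsilon\le\epsilon_0$ for a small absolute constant $\epsilon_0$.

Let $G(y):=\mathbb E_{\xi\sim D_0(y)}f(\xi)$, so that $F(x)=\mathbb EG(x+Z)$.

**Lemma 1.** *Under Assumptions 1 and 2, for each $x$ there are coefficients $c_\alpha$, indexed by nonzero multi-indices, with $\sum_\alpha c_\alpha^2\le1$ and*
$$F(x+v)=F(x)+\sum_{j\ge1}p_j(v),\qquad p_j(v):=\sum_{|\alpha|=j}c_\alpha\frac{v^\alpha}{\sqrt{\alpha!}}\qquad(v\in\mathbb R^d).$$
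*In particular, $\|\nabla F\|\le1$, $\|\nabla^2F\|_F\le\sqrt2$, and $\nabla^2F$ is $\sqrt6$-Lipschitz in the Frobenius norm.*

*Proof.* Let $H_\alpha$ be the orthonormal Hermite polynomials, and put $c_\alpha:=\mathbb E[G(x+Z)H_\alpha(Z)]$. Then $\sum_{\alpha\ne0}c_\alpha^2=\operatorname{Var}G(x+Z)\le\operatorname{Var}Y\le1$. We have
$$F(x+v)=\mathbb E\big[G(x+Z)e^{v^\top Z-\|v\|^2/2}\big],$$
and the exponential equals $\sum_\alpha v^\alpha H_\alpha(Z)/\sqrt{\alpha!}$ in $L^2$. This gives the expansion, which converges absolutely by Cauchy–Schwarz. The squared entries of the tensor $\nabla^jF(x)$ sum to $j!\sum_{|\alpha|=j}c_\alpha^2\le j!$. ∎

**Comparison with the assumptions of [1].** Assumption 2 is their variance assumption. By Lemma 1, both of their smoothness assumptions then hold automatically. As in [1], $F$ need not be bounded above.

## 4. Upper bounds

### 4.1 Basic form of the estimators

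Fix an odd integer $k$ and a radius $\mu>0$. Put $\mu_i:=\mu\cos(i\pi/k)$ for $0\le i\le k$. Let $w_i$ be the derivative at $0$ of the $i$-th Lagrange basis polynomial for these nodes.

**Lemma 2.** *Every polynomial $q$ of degree at most $k$ satisfies $\sum_iw_iq(\mu_i)=q'(0)$. Moreover, $\sum_i|w_i|=k/\mu$ and $\sum_i|w_i|\mu_i^2=\mu$.*

*Proof.* The first claim is exactness of interpolation. For the others, scale to $\mu=1$. The nodes are the roots of the even polynomial $\omega(t)=(t^2-1)U_{k-1}(t)$. Hence $w_i=-\omega(0)/(\mu_i^2\omega'(\mu_i))$.

From $\omega(\cos\phi)=-\sin\phi\sin k\phi$ we get $|\omega(0)|=1$. We also get $\omega'(\mu_i)=(-1)^ik$ at interior nodes, and twice this value at the endpoints. So $\sum_i|w_i|\mu_i^2=1$, and the signs of the $w_i$ alternate. Since $T_k(\mu_i)=(-1)^i$, we obtain $\sum_i|w_i|=|T_k'(0)|=k$. ∎

To estimate the slope of $F$ along $v$, draw an index $I$ with $\Pr(I=i)=\mu|w_i|/k$. Observe $Y^\pm$ at $x\pm\mu_Iv$, and set
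$$S(x,v):=\frac k\mu\operatorname{sgn}(w_I)\,\frac{Y^+-Y^-}2 .$$
For $k=1$, this is the two-point difference used in [1].

Let $o_i(v):=(F(x+\mu_iv)-F(x-\mu_iv))/2$. This function is odd and $|\mu_i|$-Lipschitz. Lemmas 1 and 2 give

$$\mathbb E[S\mid v]=\nabla F(x)^\top v+\rho(v),\qquad\rho(v)=\sum_{j>k,\ j\text{ odd}}\kappa_jp_j(v),\qquad|\kappa_j|\le k\mu^{j-1},\tag{2}$$

$$\mathbb E[S^2\mid v]\le\frac{k^2}{2\mu^2}+\frac k\mu\sum_i|w_i|\,o_i(v)^2,\tag{3}$$

where $\kappa_j=\sum_iw_i\mu_i^j$. In the rest of Section 4, $k$ is the smallest odd integer with $k\ge4L$.

### 4.2 Gradient estimator with coordinate directions

**Theorem 3.** *Under Assumptions 1 and 2, $O(d^2L\epsilon^{-2})$ queries on the coordinate axes through $x$ give an estimate $g$ with $\mathbb E\|g-\nabla F(x)\|^2\le\epsilon^2$.*

*Proof.* Take $\mu=\sqrt k/4$. Let $g_i$ be the average of $m=\lceil18kd\epsilon^{-2}\rceil$ independent copies of $S(x,e_i)$. By (3) and Lemma 2, $\mathbb ES^2\le8k+k$. The total variance is therefore at most $9kd/m\le\epsilon^2/2$.

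The vector $(p_j(e_i))_{i\le d}$ has norm at most $1/\sqrt{j!}$. For $j>k$, we have $\mu^j/\sqrt{j!}\le(\mu\sqrt{e/j})^j\le2^{-j}$. By (2), the bias has norm at most $4\sqrt k\,2^{-k}\le\epsilon/10$. The method uses $2dm$ samples. ∎

### 4.3 Gradient estimator with Gaussian directions

**Lemma 4.** *Suppose that Assumptions 1 and 2 hold. Let $\mu=\frac18(\min\{k,d\}/d)^{1/4}$ and $V:=k^2/\mu^2$. Then*
$$\|\rho(Z)\|_2\le\epsilon/10,\qquad\mathbb ES(x,Z)^2\le V,\qquad\mathbb E\|S(x,Z)Z\|^2\le dV.$$

*Proof.* Put $s=4\mu\le1/2$ and fix an odd $j$. Group the monomials of $p_j(sZ)$ by their parity pattern $\pi=\alpha\bmod2$. Different groups are orthogonal in $L^2$, and $\pi\ne0$ because $j$ is odd.

We have $\mathbb EZ^{2\alpha}\le2^{|\alpha|}\alpha!$. By Cauchy–Schwarz, the second moment of group $\pi$ is at most its share of $\sum c_\alpha^2$ multiplied by
$$\sum_{\alpha\equiv\pi}(2s^2)^{|\alpha|}=(2s^2)^{|\pi|}(1-4s^4)^{-d}\le2s^2e^{8ds^4}\le2s^2e^{k/2}.$$
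Hence $\|p_j(Z)\|_2\le\sqrt2\,s^{1-j}e^{k/4}$. By (2),
$$\|\rho(Z)\|_2\le\sqrt2\,ke^{k/4}\sum_{j>k}4^{1-j}\le2k\,3^{-k}\le\epsilon/10.$$

Lemma A.1(a) and (c) give $\mathbb Eo_i(Z)^2\le\mu_i^2$ and
$$\mathbb E[o_i(Z)^2\|Z\|^2]\le4\mu_i^2\sqrt{d(d+2)}\le7d\mu_i^2.$$
By (3) and Lemma 2, the two second moments are at most $V/2+k$ and $d(V/2+7k)$. Finally, $V\ge64k$. ∎

**Intuitive interpretation of Lemma 4.** In a fixed direction, the expansion of $F$ is controlled only up to a distance of about $\sqrt L$. In a typical Gaussian direction, it is controlled up to about $(dL)^{1/4}$. The longer probe is the source of the gain over coordinate directions.

**Theorem 5.** *Under Assumptions 1 and 2, $O(\epsilon^{-2}\min\{d^2L,(dL)^{3/2}\})$ samples give an estimate $g$ with $\mathbb E\|g-\nabla F(x)\|^2\le\epsilon^2$.*

*Proof.* If $d<k$, use Theorem 3. Otherwise $V=64k^{3/2}\sqrt d$. Average $N=\lceil2dV\epsilon^{-2}\rceil$ independent copies of $S(x,Z)Z$. The variance is at most $\epsilon^2/2$. By Lemma A.1(b), the bias satisfies $\|\mathbb E[\rho(Z)Z]\|\le\epsilon/10$. ∎

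### 4.4 Descent algorithm without a gradient estimate

**Algorithm 1.** Start at $x_0=0$. For $t=0,\dots,T-1$:

1. Draw a fresh Gaussian direction $Z_t$ and obtain a slope estimate $S_t$ along it.
2. Set $x_{t+1}=x_t-\eta\operatorname{sgn}(S_t)Z_t$.

Return a uniformly random element $\hat x$ of $\{x_0,\dots,x_{T-1}\}$.

**Lemma 6.** *Let $\Phi\in C^2$ satisfy $\|\nabla^2\Phi\|_F\le K$ and $\Phi(0)-\inf\Phi\le\Gamma$. Suppose that, conditionally on the past,*
$$\mathbb E|S_t-\nabla\Phi(x_t)^\top Z_t|\le\epsilon/8.$$
*With $\eta=\epsilon/(16K\sqrt d)$ and $T=\lceil128K\sqrt d\,\Gamma\epsilon^{-2}\rceil$, Algorithm 1 gives $\mathbb E\|\nabla\Phi(\hat x)\|\le2\epsilon/3$.*

*Proof.* Let $R(z):=\Phi(x_t+\eta z)-\Phi(x_t)-\eta\nabla\Phi(x_t)^\top z$. By Lemma A.1(e) and (a),
$$|\mathbb ER(Z)|\le K\sqrt d\,\eta^2/2,\qquad\operatorname{Var}R(Z)\le K^2d\eta^4.$$
Therefore $\mathbb E\max\{|R(Z)|,|R(-Z)|\}\le\sqrt2\,\|R(Z)\|_2\le2K\sqrt d\,\eta^2$.

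For real numbers $S$ and $a$, we have $\operatorname{sgn}(S)a\ge|a|-2|S-a|$. Thus, conditionally on the past,
$$\mathbb E\Phi(x_{t+1})\le\Phi(x_t)-\eta\Big(\sqrt{2/\pi}\,\|\nabla\Phi(x_t)\|-\frac\epsilon4-\frac\epsilon8\Big).$$
Summing over $t$ gives $\sqrt{2/\pi}\,\mathbb E\|\nabla\Phi(\hat x)\|\le\Gamma/(\eta T)+3\epsilon/8\le\epsilon/2$. ∎

**Theorem 7.** *Under Assumptions 1–3 with $\Delta\ge1$, a point with $\mathbb E\|\nabla F(\bar x)\|\le\epsilon$ can be found with $O\big(\Delta\epsilon^{-4}(dL^{3/2}+\sqrt d\,L^2)\big)$ samples.*

*Proof.* Apply Lemma 6 with $\Phi=F$, $K=\sqrt2$ and $\Gamma=\Delta$. Let $S_t$ average $m=\lceil1600V\epsilon^{-2}\rceil$ copies of $S(x_t,Z_t)$, all along the same $Z_t$, with $\mu$ as in Lemma 4. Its mean absolute error is at most $\epsilon/10+\epsilon/40=\epsilon/8$. The method uses $2mT$ samples, and $V=O(\sqrt d\,L^{3/2}+L^2)$. ∎

In high dimension the logarithms can be removed. We optimize the smoothed objective and return a perturbed iterate.

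**Theorem 8.** *Under Assumptions 1–3, a point with $\mathbb E\|\nabla F(\bar x)\|\le\epsilon$ can be found with $O(d\epsilon^{-4}+\Delta\sqrt d\,\epsilon^{-6})$ samples.*

*Proof.* Put $K=\sqrt2$, $\mu=\epsilon/(16K)$ and $\Phi=F_\mu$. Applying Lemma A.1(a) to each coordinate gives

$$\mathbb E\|\nabla F(x\pm\mu Z)-\nabla F_\mu(x)\|^2\le K^2\mu^2.\tag{4}$$

Consider the odd function
$$z\mapsto\frac{F(x+\mu z)-F(x-\mu z)}{2\mu}-\nabla F_\mu(x)^\top z.$$
By (4), its gradient has $L^2$ norm at most $K\mu$. By Lemma A.1(a), the function itself has $L^2$ norm at most $K\mu=\epsilon/16$.

Let $S_t$ average $m=\lceil128(\mu\epsilon)^{-2}\rceil$ copies of $(Y^+-Y^-)/(2\mu)$, observed at $x_t\pm\mu Z_t$. Sampling adds at most $\epsilon/16$ to the error. Lemma 6 then applies with $\Gamma=\Delta+K\sqrt d\,\mu^2/2$, by Lemma A.1(e).

Return $\bar x=\hat x+\mu Z$ with a fresh $Z$. By (4), $\mathbb E\|\nabla F(\bar x)\|\le2\epsilon/3+\epsilon/16\le\epsilon$. The sample count is $2mT=O(K^2d\epsilon^{-4}+K^3\Delta\sqrt d\,\epsilon^{-6})$. ∎

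**Remark 1 (direct dependence on the decision).** Allow a loss $f(x,\xi)$ that is $C^2$ in $x$, with $\|\nabla_xf\|\le B$ and $\|\nabla_x^2f\|_F\le B^2$. Keep Assumptions 2 and 3. Put $G(x,y)=\mathbb E_{\xi\sim D_0(y)}f(x,\xi)$. With all terms evaluated at $(x,x+Z)$,
$$\nabla^2F(x)=\mathbb E\big[\nabla_x^2G+\nabla_xG\,Z^\top+Z\,\nabla_xG^\top+G\,(ZZ^\top-I)\big].$$
Lemma A.1(b) gives $\|\nabla^2F\|_F\le K:=B^2+2B+\sqrt2$. The proof of Theorem 8 uses only this bound and Assumptions 2 and 3. So it holds here with constants depending on $B$. Theorem 14 below also applies, since this class contains (1).

The logistic loss of [1] meets the derivative bounds when the features are bounded. The uniform variance bound remains a hypothesis, as it is in [1], and it can fail for that loss at large $\|x\|$.

## 5. Lower bounds

In every instance below, $\xi$ is a scalar and $f(\xi)=\xi$. The bounds therefore also hold when $f$ is known and $\xi$ is observed. We write $u^{(i)}$ for the vector $u$ with its $i$-th sign flipped. The information measure $\mathcal J$ is defined in Lemma A.2.

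### 5.1 Gradient estimation with arbitrary queries

We construct an objective with a gradient of size about $\epsilon$ at the origin, whose values say little about the direction of that gradient. Put
$$\theta=4\epsilon,\qquad\ell=\big\lfloor\tfrac14\log(1/\theta)\big\rfloor\ge1,\qquad W=4\sqrt{\ell\max\{d,\ell\}}.$$
Define the polynomial
$$P(w):=\frac{w\,U_{\ell-1}(w)}{\ell}=\sum_{j=1}^\ell a_jw^j.$$
Then $P(1)=1$, and the Chebyshev recurrence gives $\sum_j|a_j|\le3^{\ell-1}/\ell$. Since $|U_{\ell-1}(w)|\le(1-w^2)^{-1/2}$ on $(-1,1)$, for $q>0$ we have

$$q\,P(e^{-q/W})^2\le\frac q{\ell^2(e^{2q/W}-1)}\le\frac W{2\ell^2}.\tag{5}$$

Our target objective is $\theta P(e^{-\|x\|^2/W})\sin(u^\top x)$. To realize it approximately, put
$$b_j=j/W\le1/4,\qquad\lambda_j=(1-2b_j)^{-1}\in[1,2],\qquad\gamma=2\sqrt{8d\ell}.$$
For a unit vector $u$, define
$$G_u(y):=\theta\sum_{j=1}^\ell a_j\,e^{\lambda_j/2}\lambda_j^{d/2}e^{-b_j\lambda_j\|y\|^2}\sin(\lambda_ju^\top y)\,\mathbf 1\{\lambda_j\|y\|^2\ge d-\gamma\},$$
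and let $F_u(x):=\mathbb EG_u(x+Z)$.

**Lemma 9.** *The following hold.*

*(a) $|G_u|\le1/2$.*

*(b) $\nabla F_u(0)=\vartheta u$, where $\vartheta\ge\theta/2$ does not depend on $u$.*

*(c) For unit vectors $u,u'$ and $x\ne0$,*
$$|F_u(x)-F_{u'}(x)|\le\frac{\theta\sqrt W}{\ell}\cdot\frac{|(u-u')^\top x|}{\|x\|}.$$

*Proof.* We omit the index $j$ when treating a single term.

(a) We have $\frac12\log\lambda\le b+2b^2$ and $db^2\le\ell/16$. Where the indicator is nonzero,
$$\log\big(\lambda^{d/2}e^{-b\lambda\|y\|^2}\big)\le2db^2+b\gamma\le\ell/8+\sqrt2\,\ell\le2\ell.$$
Hence $|G_u|\le\theta\,3^{\ell-1}e^{1+2\ell}\le\theta e^{4\ell}/2\le1/2$.

For (b) and (c), complete the square. The density of $\mathcal N(x,I)$ multiplied by $\lambda^{d/2}e^{-b\lambda\|y\|^2}$ equals $e^{-b\|x\|^2}$ times the density of $\mathcal N(x/\lambda,I/\lambda)$. It follows that

$$F_u(x)=\theta P(e^{-\|x\|^2/W})\sin(u^\top x)-\theta\sum_ja_jE_j(x),\tag{6}$$

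where
$$E_j(x)=e^{\lambda/2}e^{-b\|x\|^2}\,\mathbb E\big[\sin(\sqrt\lambda\,u^\top X)\mathbf 1_{\mathcal B}\big],\qquad X=\frac x{\sqrt\lambda}+Z,\qquad\mathcal B=\{\|X\|^2<d-\gamma\}.$$
Lemma A.1(d) gives $\Pr(\mathcal B)\le e^{-8\ell}$ for every $x$.

(b) The value $F_u(x)$ is a fixed function of $\|x\|$ and $u^\top x$. Hence $\nabla F_u(0)=\vartheta u$ with $\vartheta$ independent of $u$. Differentiating the Gaussian density gives
$$\nabla E_j(0)=e^{\lambda/2}\lambda^{-1/2}\,\mathbb E\big[\sin(\sqrt\lambda\,u^\top Z)\mathbf 1_{\mathcal B}Z\big].$$
Its norm is at most $e^{1-4\ell}$ by Lemma A.1(b). So $|\vartheta-\theta|\le\theta\,3^{\ell-1}e^{1-4\ell}\le\theta/2$.

(c) Fix $x$ and regard (6) as a function of $c=u^\top x/\|x\|$. By (5), the first term is Lipschitz in $c$ with constant $\theta\sqrt{W/2}/\ell$.

For the other terms, put $A=X^\top x/\|x\|$. Then $u^\top X=Ac+\sqrt{1-c^2}\,A'$, where $A'$ is one coordinate of the part of $X$ orthogonal to $x$. (Take $A'=0$ if $d=1$.) The joint law of $(A,A',\|X\|)$ does not depend on $u$ and is symmetric in $A'$. The expectation in $E_j$ therefore equals
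$$\mathbb E\Big[\sin(\sqrt\lambda Ac)\cos\big(\sqrt{\lambda(1-c^2)}\,A'\big)\mathbf 1_{\mathcal B}\Big].$$
The derivative of the integrand in $c$ is at most $(\sqrt\lambda|A|+\lambda A'^2)\mathbf 1_{\mathcal B}$ in absolute value. Also, $\|\sqrt\lambda|A|+\lambda A'^2\|_2\le\|x\|+5$. By Cauchy–Schwarz, $E_j$ has Lipschitz constant at most
$$e^{1-4\ell}e^{-\|x\|^2/W}(\|x\|+5)\le3e^{1-4\ell}\sqrt W,$$
where we used $W\ge4$. The total constant is at most $(2^{-1/2}+3^\ell e^{1-4\ell})\,\theta\sqrt W/\ell\le\theta\sqrt W/\ell$. ∎

**Theorem 10.** *Let $d\ge1$. Suppose that a method uses $n$ samples and achieves $\mathbb E\|g-\nabla F(0)\|^2\le\epsilon^2$ on every instance satisfying Assumptions 1 and 2. Then $n=\Omega(\epsilon^{-2}\min\{d^2L,(dL)^{3/2}\})$.*

*Proof.* Draw $u$ uniformly from $\{\pm d^{-1/2}\}^d$. Let $D_0(y)$ be the law on $\{-1,1\}$ with mean $G_u(y)$. Assumption 2 holds, and an observation at $x$ is a random sign with mean $F_u(x)\in[-\frac12,\frac12]$.

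The Kullback–Leibler divergence between two such signs is at most $4/3$ times the squared difference of their means. We have $F_u(0)=0$ and $\sum_i((u-u^{(i)})^\top x)^2=4\|x\|^2/d$. Lemma 9(c) thus gives
$$\mathcal J\le\frac{16\,n\theta^2W}{3\,\ell^2d}.$$
By Lemma A.2(a) and Lemma 9(b), $\epsilon^2\ge\vartheta^2(1-\mathcal J/d)$ with $\vartheta\ge2\epsilon$. So $\mathcal J\ge3d/4$, and $n\ge9d^2\ell^2/(64\theta^2W)$. Finally, $d^2\ell^2/W=\frac14\min\{d^2\ell,(d\ell)^{3/2}\}$ and $\ell=\Theta(L)$. ∎

**Intuitive interpretation of Theorem 10.** The quantity $\|x+Z\|^2$ fluctuates by about $\sqrt d$. A response can therefore detect a probe of length about $d^{1/4}$ and hide the signal from it. Because the signal is only of size $\epsilon$, there is room for polynomial coefficients of size $e^{\Theta(L)}$. The Chebyshev polynomial uses this room to shrink the useful probe length to $d^{1/4}L^{-3/4}$ when $d\ge L$.

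### 5.2 Gradient estimation with coordinate directions

**Theorem 11.** *If the method in Theorem 10 queries only points on the coordinate axes, then $n=\Omega(d^2L\epsilon^{-2})$.*

*Proof.* Put $\theta=2\epsilon$, $\omega^2=\log(1/\theta)$ and $a=\theta e^{\omega^2/2}/\omega\le1/2$. Draw $u$ as above. Given $y$, let
$$\xi=a\sum_iu_i\beta_i+\zeta/2,$$
where $\zeta$ is standard normal and the $\beta_i$ are independent signs with means $\sin(\omega y_i)$.

At a query $x$, the $\beta_i$ are independent with means $e^{-\omega^2/2}\sin(\omega x_i)$. Hence $\operatorname{Var}Y\le1$ and $\nabla F(0)=\theta u$.

If $x$ lies on axis $i$, every other $\beta_j$ is a fair sign. Only flipping $u_i$ changes the law of $Y$. By data processing, it suffices to compare the laws of $\pm s\beta_i+\zeta$, where $s=2a/\sqrt d\le1$. Their densities are $p_0(z)(1\pm m\tanh(sz))$. Here $p_0$ is the equal mixture of $\mathcal N(\pm s,1)$, and $|m|\le e^{-\omega^2/2}\le1/2$.

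Their $\chi^2$-divergence, and hence their Kullback–Leibler divergence, is at most
$$8m^2s^2(1+s^2)\le\frac{64\theta^2}{\omega^2d}.$$
Lemma A.2(a) again requires $\mathcal J\ge3d/4$, which proves the claim. ∎

### 5.3 Finding a stationary point

A single hidden direction is not enough here, because a distant probe could reveal it cheaply. We place an independent direction in each of a sequence of spherical shells.

Let $\theta\le1/100$ and $d\ge\theta^{-4}$. Put $p=\lfloor d/2\rfloor$ and $\nu=\sqrt{d+2}$. Fix two disjoint coordinate blocks $B_0,B_1$ of size $p$. For $j\ge0$, draw $u_j$ independently, with uniform entries $\pm p^{-1/2}$ on $B_{j\bmod2}$ and zeros elsewhere.

The response draws two further standard normal coordinates of its own. A query at $x$ thus produces $y=(x,0,0)+Z\in\mathbb R^{d+2}$. Put
$$\bar u_j=(u_j,0,0)+e_{d+1+(j\bmod2)},\qquad r=r(y)=\|y\|-\nu,\qquad R_j=20\cdot2^j.$$
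Let $\chi_j$ be the piecewise linear function with $\chi_j(R_i)=\mathbf 1\{i=j\}$, constant on $(-\infty,R_0]$. These functions sum to one, and the sum of any subfamily is $\frac1{20}$-Lipschitz. Write $[t]_R$ for $t$ clipped to $[-R,R]$, and define
$$\bar G(y):=4r_++\sum_{j\ge0}\chi_j(r)\,[\theta\bar u_j^\top y]_{R_j},\qquad Y=\bar G(y)+\zeta,\qquad\zeta\sim\mathcal N(0,1).$$
Almost everywhere,

$$\nabla\bar G(y)=a(y)\frac y{\|y\|}+\theta\sum_j\chi_j(r)\mathbf 1\{\theta|\bar u_j^\top y|<R_j\}\,\bar u_j,\tag{7}$$

where $a(y)=0$ for $r<0$ and $a(y)\in[1,7]$ for $r>0$. Indeed, on $(R_j,R_{j+1})$ the cutoffs contribute at most $(R_j+R_{j+1})/R_j=3$ in absolute value to $a(y)$.

Thus $\bar G$ is $8$-Lipschitz and $\operatorname{Var}Y\le65$. Moreover, $\bar G\ge4r_+-\max\{r,20\}\ge-20$. By symmetry, $F(0)=4\mathbb Er_+\le4$. Therefore **$Y/24$ satisfies Assumptions 1–3 with $\Delta=1$.** In the next two lemmas, $F=\mathbb EY$ is the unscaled objective.

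Put $\bar r=\mathbb Er$. Since $\operatorname{Var}r\le1$ and $\mathbb E\|y\|^2=\nu^2+\|x\|^2$,

$$(\nu+\bar r)^2\le\nu^2+\|x\|^2\le(\nu+\bar r)^2+1.\tag{8}$$

Let $\mathcal S:=\{j:R_j\le20\theta^2\nu\}$. Then $0\in\mathcal S$, and $R_j\le\nu/500$ for all $j\in\mathcal S$.

**Lemma 12.** *If $\|\nabla F(x)\|\le\theta/10$, then $x\ne0$ and some $j\in\mathcal S$ satisfies*
$$\frac{(u_j^\top x)^2}{\|x\|^2}\ge\frac{c_0R_j}{\theta^2\nu},\qquad c_0:=1600^{-2}.$$

*Proof.* Take expectations in (7) and keep the first $d$ coordinates:
$$\nabla F(x)=\lambda x+q+\theta\sum_jw_ju_j.$$
Here $\lambda=\mathbb E[a(y)/\|y\|]\in[0,7/\nu]$, and $w_j=\mathbb E[\chi_j(r)\mathbf 1\{\theta|\bar u_j^\top y|<R_j\}]$, so $\sum_jw_j\le1$. The vector $q$ is a projection of $\mathbb E[Za(y)/\|y\|]$. By Lemma A.1(b), $\|q\|\le7/\nu\le\theta/10$. Consequently,

$$\Big\|\lambda x+\theta\sum_jw_ju_j\Big\|\le\theta/5,\qquad\lambda\|x\|\le6\theta/5.\tag{9}$$

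Choose $j$ with $\chi_j(\bar r)\ge1/2$. Then $\bar r\le3R_j/2$.

We first show that $j\in\mathcal S$. If $j\ge1$, then $\bar r\ge3R_j/4\ge30$. Chebyshev's inequality gives $\Pr(0<r<2\bar r)\ge0.9$, so $\lambda\ge0.9/(\nu+2\bar r)$. By (8), $\|x\|^2\ge\bar r(\nu+2\bar r)/2$. Now (9) gives $\bar r/(\nu+2\bar r)\le4\theta^2$. Thus $\bar r\le5\theta^2\nu$, and $j\in\mathcal S$.

The upper bound in (8) then gives $\|x\|^2\le4R_j\nu$. It remains to prove $|u_j^\top x|\ge R_j/(800\theta)$. We may assume that $|u_j^\top x|\le R_j/(2\theta)$.

Under this assumption, clipping of term $j$ has probability at most $8\theta^2/R_j^2<0.01$. Since $\mathbb E|r-\bar r|\le1$, we get $w_j\ge0.5-0.05-0.01$. The other cutoffs of the same parity vanish at $\bar r$, so their weights sum to at most $0.05$. Directions of the opposite parity are orthogonal to $u_j$. Hence $u_j^\top\sum_iw_iu_i\ge0.39$.

By (9), $\lambda|u_j^\top x|\ge0.19\,\theta$. Therefore $|u_j^\top x|\ge\theta\nu/40\ge R_j/(800\theta)$. ∎

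Fix all the hidden directions and a query $x$. Let $\mathrm{KL}_{j,i}(x)$ be the divergence from the law of $Y$ to its law after flipping entry $i$ of $u_j$.

**Lemma 13.** *For every $x$,*
$$\sum_{j\in\mathcal S}\frac1{R_j}\sum_{i\in B_{j\bmod2}}\mathrm{KL}_{j,i}(x)\le\frac{31\theta^2\nu}p.$$

*Proof.* Fix $j$ and $i$. Let $\mathcal H\subset\mathbb R^{d+2}$ be spanned by block $B_{j\bmod2}$ and its extra coordinate. Let $\bar u_j'$ be the flipped vector, and let $\bar G'$ be the resulting function.

Suppose first that $(x,0,0)$ has a nonzero projection onto $\mathcal H$, with unit direction $z$. Write
$$\bar u_j=cz+\sqrt{2-c^2}\,v,\qquad\bar u_j'=c'z+\sqrt{2-c'^2}\,v',$$
with unit vectors $v,v'\in\mathcal H$ orthogonal to $z$. Since $z$ has no extra coordinate, $|c|,|c'|\le1$. On $[-1,1]$, the function $\sqrt{2-c^2}$ is $1$-Lipschitz.

Let $O$ be an orthogonal map that fixes $z$ and $\mathcal H^\perp$ pointwise and sends $v$ to $v'$. Set $y'=Oy$ if $\chi_j(r)>0$, and $y'=y$ otherwise. The map $O$ preserves both $r$ and the law of $y$, so $y'$ has the same law as $y$.

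When $\chi_j(r)>0$, every other active term has the opposite parity and is unchanged by $O$. Hence
$$|\bar G(y)-\bar G'(y')|\le\theta\chi_j(r)\,|c-c'|\,\big(|z^\top y|+|v^\top y|\big).$$
If the projection is zero, take $O$ to be the reflection in coordinate $i$. The difference is then zero.

By joint convexity of the divergence, $\mathrm{KL}_{j,i}\le\frac12\mathbb E(\bar G(y)-\bar G'(y'))^2$. We also have $\sum_i(c-c')^2=4/p$ and
$$\big(|z^\top y|+|v^\top y|\big)^2\le3\big(\|x\|^2+(z^\top Z)^2+(v^\top Z)^2\big).$$
It follows that

$$\sum_i\mathrm{KL}_{j,i}(x)\le\frac{6\theta^2}p\big(\|x\|^2\,\mathbb E\chi_j(r)+2\big).\tag{10}$$

Put $\Xi=|r-\bar r|$, so that $\mathbb E\Xi^2\le1$. Where $\chi_j(r)>0$, we have $\bar r\le2R_j+\Xi$. There, (8) gives
$$\|x\|^2/R_j\le4\nu+8R_j+(2\nu\Xi+2\Xi^2+1)/20.$$
Multiply by $\chi_j(r)$, sum over $\mathcal S$, and take expectations. This yields $\|x\|^2\sum_{j\in\mathcal S}\mathbb E\chi_j(r)/R_j\le5\nu$. Combining this with (10) and $\sum_j1/R_j=1/10$ proves the lemma. ∎

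**Theorem 14.** *Let $d\ge\epsilon^{-4}$ and $\Delta\ge1$. Suppose that a method uses $n$ samples and achieves $\mathbb E\|\nabla F(\bar x)\|\le\epsilon$ on every instance satisfying Assumptions 1–3. Then $n=\Omega(d\epsilon^{-4})$.*

*Proof.* Take $\theta=480\epsilon$ and run the method on $Y/24$. By Markov's inequality, the hypothesis of Lemma 12 holds at $\bar x$ with probability at least $1/2$.

For each $j\in\mathcal S$, condition on the other hidden directions. Apply Lemma A.2(b) to $u_j$ and the restriction of $\bar x/\|\bar x\|$ to its block, using the zero vector if $\bar x=0$. Let $\mathcal J_j$ be the resulting information measure, averaged over the other directions.

The chain rule and Lemma 13 give $\sum_{j\in\mathcal S}\mathcal J_j/R_j\le31n\theta^2\nu/p$. A union bound now yields
$$\frac12\le\frac{\theta^2\nu}{c_0p}\sum_{j\in\mathcal S}\frac{\mathcal J_j+3}{R_j}\le\frac1{c_0}\Big(\frac{93\,n\theta^4}p+\theta^4\Big).$$
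Here we used $\nu^2\le3p$ and $\nu\ge\theta^{-2}$. For small $\epsilon_0$ we have $\theta^4\le c_0/4$, so $n\ge c_0p/(372\theta^4)$. ∎

### 5.4 Comparison of estimation and optimization

Let $1\le\Delta\le\epsilon^2\sqrt d$. Theorems 5, 8, 10 and 14 give the following minimax complexities:

$$\text{one accurate gradient: }\ \Theta\big((dL)^{3/2}\epsilon^{-2}\big),\qquad\text{a stationary point: }\ \Theta(d\epsilon^{-4}).$$

The analysis in [1] relies on an estimator with worst-case mean squared error $O(\epsilon^2)$. In this range, a single call to any such estimator exceeds the optimal total cost by a factor $\Omega(\epsilon^2\sqrt d\,L^{3/2})$. No choice of directions, batch size or smoothing parameter avoids this loss.

## 6. Conclusion

For problem (1) with bounded variance, we determined the cost of gradient estimation up to constants in every dimension. We also determined the cost of finding a stationary point when $1\le\Delta\le\epsilon^2\sqrt d$. In that range, noisy response lowers the dimension factor in the bound of [1] from $d^2$ to $d$, and no further reduction is possible.

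Our results do not settle the optimal stationarity rate for $d<\epsilon^{-4}$. Nor do they decide whether the bounds of [1] are tight on its full problem class. The proofs use Gaussian perception errors throughout, and other error distributions may lead to different exponents.

## References

[1] Y. Hikima and A. Takeda. Zeroth-order gradient estimators under decision-dependent noise. arXiv:2510.24929, 2025.

[2] M. Jagadeesan, C. Mendler-Dünner, and M. Hardt. Alternative microfoundations for strategic classification. *ICML*, 2021.

[3] J. Perdomo, T. Zrnic, C. Mendler-Dünner, and M. Hardt. Performative prediction. *ICML*, 2020.

[4] C. Liu, Z. Wan, H. Ye, and J. C. S. Lui. Stochastic non-smooth non-convex optimization with decision-dependent distributions. arXiv:2605.06549, 2026.

[5] B. T. Polyak and A. B. Tsybakov. Optimal order of accuracy of search algorithms in stochastic optimization. *Problems of Information Transmission*, 26, 1990.

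[6] A. Akhavan, E. Chzhen, M. Pontil, and A. B. Tsybakov. Gradient-free optimization of highly smooth functions: improved analysis and a new algorithm. *JMLR*, 25, 2024.

[7] Q. Yu, Y. Wang, B. Huang, Q. Lei, and J. D. Lee. Stochastic zeroth-order optimization under strongly convexity and Lipschitz Hessian: minimax sample complexity. arXiv:2406.19617, 2024.

[8] T. Loginov, D. Dvinskikh, N. Tupitsa, O. Osmanov, Y. Dorn, and A. Gasnikov. Minimax oracle call complexity, rounds and admissible noise in zeroth-order optimization of highly smooth functions. arXiv:2610.05517, 2026.

[9] H. Lam, H. Li, and X. Zhang. Minimax efficient finite-difference stochastic gradient estimators using black-box function evaluations. arXiv:2007.04443, 2020.

[10] A. Alabdulkareem and J. Honorio. Information-theoretic lower bounds for zero-order stochastic gradient estimation. arXiv:2003.13881, 2020.

[11] Y. Xia and X.-T. Yuan. On global joint lower bounds in zeroth-order nonconvex optimization. arXiv:2610.19652, 2026.

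[12] O. Shamir. On the complexity of bandit and derivative-free stochastic convex optimization. *COLT*, 2013.

[13] J. R. Cook and L. A. Stefanski. Simulation-extrapolation estimation in parametric measurement error models. *JASA*, 89, 1994.

[14] E. H. Bergou, E. Gorbunov, and P. Richtárik. Stochastic three points method for unconstrained smooth minimization. *SIAM Journal on Optimization*, 30, 2020.

[15] P. Yue, L. Yang, C. Fang, and Z. Lin. Zeroth-order optimization with weak dimension dependency. arXiv:2307.05753, 2023.

[16] Y. Peng, Z. Tang, and W. Jia. Lower bounds for smooth nonconvex zeroth-order optimization: the price of determinism under low curvature trace. arXiv:2610.27550, 2026.

[17] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[18] L. Gross. Logarithmic Sobolev inequalities. *American Journal of Mathematics*, 97, 1975.

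## Appendix A. Technical lemmas

Both lemmas collect standard facts.

**Lemma A.1.** *Let $Z\sim\mathcal N(0,I_d)$, and let $\phi=\phi(Z)$ be square integrable.*

*(a) If $\phi$ is locally Lipschitz, then $\operatorname{Var}\phi\le\mathbb E\|\nabla\phi\|^2$.*

*(b) $\|\mathbb E[\phi Z]\|^2\le\mathbb E\phi^2$ and $\|\mathbb E[\phi(ZZ^\top-I)]\|_F^2\le2\operatorname{Var}\phi$.*

*(c) If $\phi$ is $t$-Lipschitz and has mean zero, then $\mathbb E\phi^4\le16t^4$.*

*(d) For all $x$ and $\gamma>0$, $\Pr(\|x+Z\|^2<d-\gamma)\le e^{-\gamma^2/(4d)}$.*

*(e) If $\Phi\in C^2$ and $\|\nabla^2\Phi\|_F\le K$, then $|\mathbb E\Phi(x+\mu Z)-\Phi(x)|\le K\sqrt d\,\mu^2/2$.*

*Proof.* Part (a) is the Gaussian Poincaré inequality [17]. Part (b) is Bessel's inequality for Hermite polynomials of degrees one and two. Part (c) follows by integrating the concentration bound $\Pr(|\phi|>s)\le2e^{-s^2/(2t^2)}$ [17].

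For (d), apply Markov's inequality with
$$\mathbb Ee^{-s\|x+Z\|^2}\le(1+2s)^{-d/2}\le e^{-sd+s^2d},\qquad s=\gamma/(2d).$$
For (e), the derivative of $\mathbb E\Phi(x+\sqrt sZ)$ in $s$ is $\frac12\mathbb E\operatorname{tr}\nabla^2\Phi(x+\sqrt sZ)$, and $|\operatorname{tr}\nabla^2\Phi|\le K\sqrt d$. ∎

**Lemma A.2.** *Let $u$ be uniform on $\{\pm p^{-1/2}\}^p$. Let $P_u$ be the law of a method's transcript, including its random seed, and put*
$$\mathcal J:=\sum_{i=1}^p\mathbb E_u\,\mathrm{KL}(P_u\,\|\,P_{u^{(i)}}).$$
*Every function $\hat v$ of the transcript satisfies the following.*

*(a) $\mathbb E\|\hat v-u\|^2\ge1-\mathcal J/p$.*

*(b) If $\|\hat v\|\le1$ and $c>0$, then $\Pr(|u^\top\hat v|\ge c)\le(\mathcal J+3)/(pc^2)$.*

*Moreover, $\mathcal J$ is the expected sum, over the queries and over $i$, of the divergences between the corresponding observation laws.*

*Proof.* The last statement is the chain rule. Let $h_i^2:=\mathbb E_u\int(\sqrt{dP_u}-\sqrt{dP_{u^{(i)}}})^2$. The squared Hellinger distance is at most the divergence, so $\sum_ih_i^2\le\mathcal J$.

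(a) We may assume that $\mathbb E\|\hat v\|^2<\infty$. As in Assouad's method, pair $u$ with $u^{(i)}$. Cauchy–Schwarz gives
$$\mathbb E[u_i\hat v_i]=\tfrac12\mathbb E_u\Big[u_i\int\hat v_i\,(dP_u-dP_{u^{(i)}})\Big]\le p^{-1/2}h_i\|\hat v_i\|_2.$$
Hence $\mathbb Eu^\top\hat v\le\sqrt{\mathcal J/p}\,(\mathbb E\|\hat v\|^2)^{1/2}$. Expand $\mathbb E\|\hat v-u\|^2$ and complete the square.

(b) The logarithmic Sobolev inequality on the cube [18] states that
$$\operatorname{Ent}(\phi^2)\le\tfrac12\sum_i\mathbb E\big(\phi(u)-\phi(u^{(i)})\big)^2.$$
Apply it to the square root of the transcript density and integrate over transcripts. The mutual information between $u$ and the transcript is then at most $\mathcal J/2$.

Put $s=pc^2/2$. If $u$ and the transcript were independent, Hoeffding's inequality would bound the probability of the event by $2e^{-s}$. The Donsker–Varadhan inequality therefore gives
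$$s\Pr(|u^\top\hat v|\ge c)\le\mathcal J/2+\log3,$$
which proves (b). ∎
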